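# Wasserstein Distributionally Robust Optimization and Variation Regularization: The Sharp Remainder for Non-smooth Losses

Claude

*Autonomous unpublished manuscript*

Gao, Chen and Kleywegt showed that $p$-Wasserstein distributionally robust optimization (DRO) agrees with variation regularization up to a higher-order remainder. Their theorem needs piecewise smooth losses and, for finite $p$, two-sided bounds on a normalized gradient. We remove both requirements and determine the size of the remainder for all $p\in(1,\infty]$. Our bound is uniform over the loss class and the radius $\rho$. A lower bound matches it jointly in the radius, the variation, the sample size and the complexity, up to one logarithm. The remainder has order $\rho^2$ when the variation is not small, and order $\rho^{2p/(p+1)}$ in the worst case. The bound covers every definable family of Lipschitz losses, including deep ReLU networks, under any bounded density with bounded support. We also find the exact coefficient of $\rho^2$ for Lipschitz differences of convex functions, in any norm. Convex and concave kinks enter it through different surface terms.

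## 1. Introduction

Given a class $\mathcal F$ of losses and the empirical distribution $\mathbb P_n$ of $n$ independent draws from $\mathbb P$, Wasserstein DRO solves

$$\min_{f\in\mathcal F}\ \sup_{\mathbb P':\,W_p(\mathbb P',\mathbb P_n)\le\rho}\mathbb E_{\mathbb P'}[f].\tag{P}$$

For small radii, (P) is commonly interpreted through the problem

$$\min_{f\in\mathcal F}\ \mathbb E_{\mathbb P_n}[f]+\rho\,\mathcal V_{\mathbb P_n,q}(f),\tag{V}$$

where the *variation* $\mathcal V_{\mathbb P_n,q}(f)$ is the $L^q(\mathbb P_n)$-norm of the slope of $f$, and $1/p+1/q=1$.

For non-smooth losses this interpretation rests on Theorem 1 of Gao, Chen and Kleywegt [9]. For a class of complexity $k$, it bounds the gap between the two objectives by a quantity of order $\rho^{2\wedge p}+\rho\sqrt{k/n}$. The losses must be piecewise smooth with controlled curvature. For finite $p$, the radius must be $\rho_0/\sqrt n$ with $\rho_0$ small, and the gradient divided by the variation must obey upper and lower bounds. The last condition fails for losses with a flat piece, such as hinge losses and many ReLU networks. The theorem also leaves the true size of the gap open.

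This paper determines that size.

(I) We prove a bound that holds simultaneously for all losses, radii and orders $p>1$, with no lower bound on the gradient or the variation (Theorem 1). Up to logarithms, it reads

$$\rho^2+\rho\,\frac kn\quad\text{when the variation is not small},\qquad \rho^{\frac{2p}{p+1}}+\rho\Big(\frac kn\Big)^{1/q}\quad\text{in general}.$$

A single formula interpolates between these regimes, and it is sharp throughout (Theorem 2). An extension to unbounded slopes recovers the estimate of [9] (Theorem 4 and Corollary 2).

(II) For a difference of convex functions, we identify the limit of the gap divided by $\rho^2$ (Theorem 3). The kinks may be dense and the Hessian may have a Cantor part. The limit holds for $\mathbb P$, and for $\mathbb P_n$ as soon as $n\rho\to\infty$.

(III) We verify the hypotheses of Theorem 1 for all definable families of Lipschitz losses, with no bound on the curvature or the parameters (Proposition 1). For convex losses we obtain an explicit constant that does not depend on the number of pieces (Proposition 2).

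### 1.1. Related work

The closest work is [9], whose statements we number as in its arXiv version. A variant in its Appendix A drops the pointwise lower bound on the normalized gradient, but keeps the upper bound and adds a lower isometry condition. An and Gao [3] treat piecewise Hölder smooth losses, with estimates that depend on positive lower bounds for the variation. For differentiable losses, first-order expansions are given in [4], [13, Theorem 8.7] and [14]. Chu [7] bounds the robust loss by concave majorants without any smoothness, but does not compare it with (V).

Higher-order results that we know of require smoothness. Bartl et al. [4] and Shafiee et al. [18] give upper bounds. Sauldubois [16] gives exact expansions under concavity and non-vanishing gradient conditions. For the check loss, Zhang, Mao and Wang [21] find an exact formula after optimizing an intercept. We know of no earlier general second-order formula for non-smooth losses.

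Several of our tools are borrowed. Slopes and the gain function $G_f$ are used as in [9], and the perturbation in the lower half of Theorem 1 comes from there. Our mean defect is an analogue of the averaged moduli of smoothness in [17]. Relative deviation bounds are due to Vapnik and Chervonenkis. Proposition 1 uses Ekeland's penalization argument and Vitushkin's way of counting cubes (see [20]). The two kinds of kink in Theorem 3 correspond to the shocks and rarefactions of the Hopf–Lax formula.

Section 2 fixes the setting, Section 3 states the results, and Section 4 applies them. Section 5 concludes, and the proofs follow it.

## 2. Wasserstein Distributionally Robust Optimization

Let $(\mathcal Z,\mathsf d)$ be a metric space. We allow $\mathsf d=\infty$, to model labels that cannot be perturbed. A nominal distribution $\mathbb Q$ is either finitely supported, or a Borel distribution on a closed subset of $\mathbb R^d$ for which $f$ is continuous and integrable. In both cases optimal couplings and measurable near-maximizers exist.

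Following [9], the *gain*, *slope* and *variation* of $f$ are

$$G_f(\delta,z)=\sup_{\mathsf d(\tilde z,z)\le\delta}f(\tilde z)-f(z),\qquad |\partial f|(z)=\limsup_{\tilde z\to z}\frac{(f(\tilde z)-f(z))_+}{\mathsf d(\tilde z,z)},\qquad \mathcal V_{\mathbb Q,q}(f)=\big\||\partial f|\big\|_{\mathbb Q,q}.$$

The slope is zero at isolated points. On a normed space it equals $\|\nabla f\|_*$ at points of differentiability. The excess of the robust loss over the nominal loss is

$$\mathcal R_{\mathbb Q,p}(\rho;f)=\sup\big\{\mathbb E[f(\tilde z)-f(z)]:\ z\sim\mathbb Q,\ \|\mathsf d(\tilde z,z)\|_{L^p}\le\rho\big\}\ \ge0,$$

and we study the *remainder*

$$\mathcal E_{\mathbb Q,p}(\rho;f)=\mathcal R_{\mathbb Q,p}(\rho;f)-\rho\,\mathcal V_{\mathbb Q,q}(f).$$

The optimal values of (P) and (V) differ by at most $\sup_{f\in\mathcal F}|\mathcal E_{\mathbb P_n,p}(\rho;f)|$.

The definitions give

$$\mathcal R_{\mathbb Q,\infty}(\rho;f)=\mathbb E_{\mathbb Q}[G_f(\rho,z)],\qquad \mathcal R_{\mathbb Q,p}(\rho;f)\ge\mathbb E_{\mathbb Q}[G_f(\delta(z),z)]\quad\text{if }\|\delta\|_{\mathbb Q,p}\le\rho.\tag{1}$$

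For $\mathcal Z=\mathbb R^d$, $p<\infty$ and $\rho>0$, strong duality [5, 10] states that

$$\mathcal R_{\mathbb Q,p}(\rho;f)=\inf_{\lambda>0}\Big\{\lambda\rho^p+\mathbb E_{\mathbb Q}\sup_{\tilde z}\big[f(\tilde z)-f(z)-\lambda\mathsf d(\tilde z,z)^p\big]\Big\}.\tag{D}$$

**Notation.** We write $\|\cdot\|$ for the transport norm, $\|\cdot\|_*$ for its dual, and $|\cdot|$ for the Euclidean norm. The set $B(x,r)$ is the open Euclidean ball, and $\mathcal H^{d-1}$ is Hausdorff measure. When $p=\infty$, exponents are read as limits and $m^{-1/p}=1$. Suprema of empirical processes are assumed measurable.

## 3. The Remainder of Variation Regularization

### 3.1. Defect

We replace piecewise smoothness by a measure of how far the gain is from linear.

**Definition 1 (Defect).** Let $f$ be $L_f$-Lipschitz, with $L_f>0$. A *defect* of $f$ is a measurable function $\omega_f:\mathcal Z\times(0,\infty)\to[0,1]$, nondecreasing in its second argument, such that

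$$\big|G_f(\delta,z)-\delta|\partial f|(z)\big|\le L_f\,\delta\,\omega_f(z,\delta)\qquad\text{for all }z,\ \delta.$$

The *mean defect* is $\tau_{\mathbb Q,f}(r)=\mathbb E_{\mathbb Q}[\omega_f(z,r)]$. ◇

The least defect is $L_f^{-1}\sup_{0<\delta\le r}\big|G_f(\delta,z)/\delta-|\partial f|(z)\big|$, but any convenient majorant may be used. Fix one for each $f\in\mathcal F$.

**Assumption 1 (Mean defect).** *There is $\kappa>0$ such that $\tau_{\mathbb P,f}(r)\le\kappa r$ for all $f\in\mathcal F$ and $r>0$.*

**Assumption 2 (Complexity).** *The sets $\{z:\omega_f(z,r)>u\}$, with $f\in\mathcal F$ and $r,u>0$, form a class of VC dimension at most $k$, where $k\ge1$.*

Section 4 shows that these assumptions often hold automatically.

### 3.2. A Sharp Uniform Bound

The next example shows what happens when the variation vanishes.

**Example 1.** Let $f(z)=(z-1)_+$ on $\mathbb R$, let $\mathbb P$ be uniform on $[0,1]$, and let $p<\infty$. Then $\mathcal V_{\mathbb P,q}(f)=0$. Shifting the interval $[1-b,1]$ to the right by $b$ costs $b^{p+1}$ and gains $b^2/2$. Hence $\mathcal E_{\mathbb P,p}(\rho;f)\ge\frac12\rho^{2p/(p+1)}$ for $\rho\le1$. This is of larger order than $\rho^{2\wedge p}$. ♣

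In this example the adversary moves a mass of $\rho^{p/(p+1)}$. Our main theorem shows that this mass, together with a sampling term, acts as a floor for the normalized variation.

**Theorem 1 ($p$-Wasserstein DRO).** *Let $p\in(1,\infty]$ and $\rho>0$. Let $f$ be $L_f$-Lipschitz, and put $m=(\mathcal V_{\mathbb Q,q}(f)/L_f)^q$.*

(I) *If $m>0$ or $p=\infty$, then with $s=\rho m^{-1/p}$,*

$$|\mathcal E_{\mathbb Q,p}(\rho;f)|\le L_f\,s\,\tau_{\mathbb Q,f}(es).$$

(II) *Suppose $\tau_{\mathbb Q,f}(r)\le\kappa r+\epsilon$ for all $r>0$, where $\kappa>0$ and $\epsilon\ge0$. Then*

$$|\mathcal E_{\mathbb Q,p}(\rho;f)|\le L_f\Big(\frac{4\kappa\rho^2}{m_*^{2/p}}+\frac{2\epsilon\rho}{m_*^{1/p}}\Big),\qquad m_*=m\vee(\kappa\rho)^{\frac p{p+1}}\vee\epsilon.\tag{2}$$

(III) *Let Assumptions 1 and 2 hold, let $n\ge k$ and $t>0$, and set*

$$\epsilon_n=\frac4n\Big(k\log\frac{2en}k+t+\log4\Big).$$

*With probability at least $1-e^{-t}$, the bound (2) holds for $\mathbb Q=\mathbb P_n$ with $(2\kappa,\epsilon_n)$ in place of $(\kappa,\epsilon)$, simultaneously for all $f\in\mathcal F$, $\rho>0$ and $p\in(1,\infty]$.*

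Bounding $m_*$ below by its separate terms gives the two regimes of the introduction.

**Corollary 1.** *On the event of Theorem 1(III), every $f\in\mathcal F$ satisfies*

$$|\mathcal E_{\mathbb P_n,p}(\rho;f)|\le L_f\,\rho\Big(4(2\kappa\rho)^{\frac{p-1}{p+1}}+2\epsilon_n^{1/q}\Big).$$

*If $\mathcal V_{\mathbb P_n,q}(f)\ge\eta L_f$ for some $\eta>0$, then also*

$$|\mathcal E_{\mathbb P_n,p}(\rho;f)|\le L_f\big(8\kappa\eta^{2-2q}\rho^2+2\eta^{1-q}\rho\,\epsilon_n\big).$$

At $\rho_n=\rho_0/\sqrt n$, the first bound is $O(n^{-p/(p+1)})$. The second is $O(1/n)$ for every $p>1$, whereas the bound in [9] is $O(n^{-p/2})$ for $p<2$. The condition in the second bound can be checked on the data.

To show that (2) is sharp, let $\mathcal Z=\mathbb R\times\{1,\dots,k\}$, with infinite distance between different labels. Let $\mathbb P$ be uniform on $[0,1]\times\{1,\dots,k\}$, and let

$$f_\theta(x,y)=(x-\theta_y)_+,\qquad\theta\in\mathbb R^k.$$

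With $L_f=1$, the least defect is $(1-(\theta_y-x)/r)_+1\{x<\theta_y\}$. Its level sets consist of one interval per label. So Assumption 1 holds with $\kappa=1$, and the VC dimension is at most $2k$.

**Theorem 2 (Optimality).** *Let $p\in(1,\infty]$, $\rho\in(0,1]$ and $n\ge8k$. Let $m=i/n$ for an integer $0\le i\le n/2$. Put $\epsilon=k/n$ and $m_*=m\vee\rho^{p/(p+1)}\vee\epsilon$. With probability at least $2/3$, there is $\theta$ such that $\mathcal V_{\mathbb P_n,q}(f_\theta)^q=m$ and*

$$\mathcal E_{\mathbb P_n,p}(\rho;f_\theta)\ge\frac1{128q^2}\Big(\frac{\rho^2}{m_*^{2/p}}+\frac{\epsilon\rho}{m_*^{1/p}}\Big).$$

For each $p$, then, only constants and the logarithm in $\epsilon_n$ can be improved. At $\rho_n=\rho_0/\sqrt n$ the logarithm affects only a lower-order term.

### 3.3. The Exact Second-order Term

Let $\mathcal Z=\mathbb R^d$, with an arbitrary norm.

**Assumption 3 (Difference of convex functions).** *The loss $f$ is Lipschitz, and $f=f_1-f_2$ for convex $f_1,f_2:\mathbb R^d\to\mathbb R$. The distribution $\mathbb P$ has a finite first moment and a continuous density $\pi$. The function $\pi^*(x)=\sup_{|y|\le1}\pi(x+y)$ is integrable for the measure $\mu=\Delta(f_1+f_2)$.*

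The integrability condition is automatic if $\pi$ has compact support. Differences of convex functions include all $C^2$ functions and are closed under sums, finite maxima and minima, and composition [12].

The gradient of such a loss has locally bounded variation. Its distributional Hessian therefore decomposes as

$$D^2f=\tilde D^2f+j\,\nu\otimes\nu\ \mathcal H^{d-1}|_{J_f}.$$

Here $\tilde D^2f$ is the diffuse part, which is the sum of the absolutely continuous and Cantor parts. The set $J_f$ is the jump set of $\nabla f$, with Euclidean unit normal $\nu$. The one-sided gradients, with $\xi^+$ on the side to which $\nu$ points, satisfy $\xi^+-\xi^-=j\nu$. A kink is convex if $j>0$ and concave if $j<0$.

Put $\Phi(\xi)=\|\xi\|_*^q/q$. On $J_f$, let $\psi(u)=\Phi((1-u)\xi^-+u\xi^+)$ and

$$\gamma=\begin{cases}\dfrac1{2j}\Big(\displaystyle\int_0^1\psi'(u)\,du\Big)^2,&j>0,\\[2ex]\dfrac1{2j}\displaystyle\int_0^1\psi'(u)^2\,du,&j<0.\end{cases}\tag{3}$$

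Let $v(x)$ be a Borel selection of the convex subdifferential $\partial\Phi(\nabla f(x))$, and define

$$\mathcal S(f)=\frac12\int\pi(x)\,v(x)^\top\tilde D^2f(dx)\,v(x)+\int_{J_f}\pi\,\gamma\,d\mathcal H^{d-1}.$$

The proof below shows that $\nabla f$ exists $|\tilde D^2f|$-almost everywhere, and that $\mathcal S(f)$ is finite and independent of the selection.

**Theorem 3 (Second-order expansion).** *Let $p\in(1,\infty]$, let Assumption 3 hold, and suppose $\mathcal V:=\mathcal V_{\mathbb P,q}(f)>0$.*

(I) *As $\rho\to0$,*

$$\mathcal R_{\mathbb P,p}(\rho;f)=\rho\,\mathcal V+\rho^2\,\mathcal V^{2-2q}\mathcal S(f)+o(\rho^2).$$

(II) *If $\rho_n\to0$ and $n\rho_n\to\infty$, then*

$$\rho_n^{-2}\,\mathcal E_{\mathbb P_n,p}(\rho_n;f)\to\mathcal V^{2-2q}\mathcal S(f)\qquad\text{in probability}.$$

**Example 2.** Let $d=1$ and $p=2$. Then $\mathcal S(|z|)=0$, while $\mathcal S(-|z|)=-\pi(0)/3$. The smooth formula $\frac12\int\pi(f')^2f''$, applied to mollifications of $\pm|z|$, tends to $\pm\pi(0)/3$. Smoothing the loss therefore gives the wrong answer at the convex kink. ♣

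**Remark 1.** The condition $n\rho_n\to\infty$ is needed. Take $f(z)=z_+$, $p=\infty$ and $\pi(0)>0$, so that $\mathcal S(f)=\pi(0)/2$. If $n\rho_n$ is bounded, then with probability bounded away from zero no sample falls in $(-\rho_n,0)$. On that event the remainder is zero.

### 3.4. Losses with Unbounded Slopes

Theorem 1 needs bounded slopes only where the loss is non-smooth.

**Theorem 4.** *Let $p\in(1,\infty)$, let $\mathbb Q$ be finitely supported, and let $f$ have finite slopes. Suppose that*

$$|G_f(\delta,z)-\delta\,a_f(\delta,z)|\le H(z)\delta^2+\Lambda\delta^p,\qquad\big|a_f(\delta,z)-|\partial f|(z)\big|\le L_f\,\omega_f(z,\delta)$$

*for all $z$ and $\delta>0$. Here $H,\Lambda\ge0$, with $H=0$ if $p\le2$, and $\omega_f\in[0,1]$ is measurable and nondecreasing in $\delta$. Suppose also that at each $z$, either $a_f(\cdot,z)\equiv|\partial f|(z)$, or $|\partial f|(z)$ and all values of $a_f(\cdot,z)$ lie in $[0,L_f]$.*

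*Then all parts of Theorem 1 hold for this $p$, after adding $\rho^2\|H\|_{\mathbb Q,p/(p-2)}+\Lambda\rho^p$ to each bound.*

The setting of [9] is described by the two-sided form of its Assumption 5, in which $\mathcal D_f$ is the set of kinks:

$$\big|G_f(\delta,z)-\delta|\partial f|(z)\big|\le H(z)\delta^2+\Lambda\delta^p+M\big(\delta-\mathsf d(z,\mathcal D_f)\big)_+.\tag{4}$$

**Corollary 2.** *Suppose (4) holds with $M>0$, and with $H=0$ if $p\le2$. Suppose $|\partial f|\le B$ wherever $\mathsf d(z,\mathcal D_f)<1$. Then Theorem 4 applies with $\Lambda+M$ in place of $\Lambda$ and with*

$$L_f=B+M,\qquad\omega_f(z,r)=\frac M{L_f}1\{\mathsf d(z,\mathcal D_f)<r\}.$$

Under the normalized gradient condition of [9], both $B$ and $M$ can be taken to be constant multiples of $\mathcal V_{\mathbb P,q}(f)$; see Assumption 4 and Lemma EC.8 there. That condition also bounds $\mathcal V_{\mathbb P,q}(f)$ by a constant multiple of $\mathcal V_{\mathbb P_n,q}(f)$. Hence $s\le C\rho$ in part (I). Since $s\,1\{\mathsf d<es\}\le((e+1)s-\mathsf d)_+$, we recover the estimate of [9, Theorem 1(II)], with no link between $\rho$ and $n$. Parts (II) and (III) remain valid without the normalized gradient condition.

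## 4. Applications

### 4.1. Definable Losses and Neural Networks

Fix an o-minimal structure on the real field [8]. One example is the structure generated by polynomials and the exponential [19]. Let $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^d$ is closed and convex and $\mathcal Y$ is a finite set of labels that cannot be perturbed.

**Proposition 1.** *Suppose the norm, the sets $\mathcal X$ and $\Theta$, and the map $(\theta,z)\mapsto f_\theta(z)$ on $\Theta\times\mathcal Z$ are definable, and each $f_\theta$ is Lipschitz. Suppose the $x$-marginal of $\mathbb P$ has a bounded density with bounded support. Then Assumptions 1 and 2 hold for the least defects.*

**Example 3 (Deep ReLU networks).** Take a ReLU network of any fixed depth and width, with cross-entropy loss and unrestricted weights. Under Proposition 1, for every $p\in(1,\infty]$,

$$\sup_\theta\ \frac{|\mathcal E_{\mathbb P_n,p}(\rho_0/\sqrt n;f_\theta)|}{L_{f_\theta}}=O\big(n^{-\frac p{p+1}}\big)\qquad\text{in probability}.$$

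The rate improves to $1/n$ over the networks whose empirical variation is at least a fixed fraction of $L_{f_\theta}$. For finite $p$, the network example in [9] has two layers, leaky activations and bounded weights. ♣

Proposition 1 also covers losses with unbounded curvature, such as $|z-\theta|$, and data that reach the boundary of $\mathcal X$.

### 4.2. Convex Losses

**Proposition 2.** *Let $\mathcal Z=\mathbb R^d$ be Euclidean, and let $\mathbb P$ have a density $\pi\in W^{1,1}(\mathbb R^d)$. The class of all convex Lipschitz losses satisfies Assumption 1 with*

$$\kappa=\frac12\int|\nabla\pi|.$$

*The maxima of $N$ affine functions satisfy Assumption 2 with $k=O(Nd\log2N)$.*

For standard Gaussian data, $\kappa\le\sqrt d/2$, however many kinks the loss has.

### 4.3. Multi-item Newsvendor

**Example 4.** Let $f(z)=\sum_{i=1}^d\big[h_i(\theta_i-z_i)_++b_i(z_i-\theta_i)_+\big]$ on Euclidean $\mathbb R^d$, with $h_i,b_i>0$ and $p=2$. Let the demand have a continuous, compactly supported density with marginals $\pi_i$. The diffuse part of the Hessian vanishes. On $\{z_i=\theta_i\}$ we have $j=b_i+h_i$ and $\psi(1)-\psi(0)=(b_i^2-h_i^2)/2$. Theorem 3 gives

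$$n\,\mathcal E_{\mathbb P_n,2}(\rho_0/\sqrt n;f)\ \to\ \frac{\rho_0^2}{8\,\mathcal V_{\mathbb P,2}(f)^2}\sum_{i=1}^d(b_i+h_i)(b_i-h_i)^2\,\pi_i(\theta_i)$$

in probability. This identifies the constant behind the $\tilde O(d/n)$ bound of [9, Example 5]. ♣

## 5. Conclusion

For $p>1$, Wasserstein DRO is close to variation regularization without piecewise smoothness and without a lower bound on the gradient. Theorems 1 and 2 determine the uniform size of the gap, up to a logarithm in the sampling term. Theorem 3 gives its exact leading coefficient for each fixed loss. We have not treated $p=1$, and the constants in Proposition 1 are not explicit in the architecture.

# Proofs of Statements

## Appendix EC.1: Proofs for Sections 3.2 and 3.4

*Proof of Theorems 1 and 4.* Rescale so that $L_f=1$, write $g=|\partial f|$, and drop subscripts. For $p=\infty$, (1) gives $|\mathcal E|\le\rho\,\tau(\rho)$, which proves (I) and (II).

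Let $p<\infty$. We work under the hypotheses of Theorem 4; Theorem 1 is the case $a=G/\delta$, $H=\Lambda=0$. Put $\Xi=\rho^2\|H\|_{\mathbb Q,p/(p-2)}+\Lambda\rho^p$. By Hölder's inequality, $\mathbb E[H\delta^2+\Lambda\delta^p]\le\Xi$ whenever $\mathbb E\delta^p\le\rho^p$.

*Upper bound.* We claim that for all $s,\delta>0$ and all $z$,

$$\delta\,a(\delta,z)\le\frac{\delta^p}{ps^{p-1}}+\frac sq\,g(z)^q+s\,\omega(z,es).\tag{EC.1}$$

Young's inequality gives $\delta a\le\delta^p/(ps^{p-1})+sa^q/q$. This proves the claim where $a(\cdot,z)\equiv g(z)$. Elsewhere $a,g\in[0,1]$. If $\delta\le es$, the claim follows because $u\mapsto u^q/q$ is 1-Lipschitz on $[0,1]$. If $\delta>es$, then $e^{p-1}\ge p$ gives $\delta^p/(ps^{p-1})\ge\delta\ge\delta a$.

Take any $m'>0$ and $s=\rho(m')^{-1/p}$, and integrate (EC.1) against a feasible coupling. This yields

$$\mathcal R\le s\Big(\frac{m'}p+\frac mq\Big)+s\,\tau(es)+\Xi.\tag{EC.2}$$

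*Part (I).* Let $m>0$ and $s=\rho m^{-1/p}$, so that $sm=\rho\mathcal V$. With $m'=m$, (EC.2) gives $\mathcal E\le s\,\tau(es)+\Xi$.

For the reverse inequality, take $\delta(z)=sg(z)^{q-1}$, which has $\mathbb E_{\mathbb Q}\delta^p=\rho^p$. Wherever $a(\cdot,z)\not\equiv g(z)$ we have $\delta(z)\le s$. Hence $\delta a\ge sg^q-s\,\omega(z,s)$ everywhere, and (1) gives $\mathcal E\ge-s\,\tau(s)-\Xi$.

*Part (II).* Put $s=\rho m_*^{-1/p}$. If $m_*=m$, apply (I). Otherwise $m_*$ equals $\epsilon$ or $(\kappa\rho)^{p/(p+1)}$, and in the second case $m_*=\kappa s$. So $m_*\le\kappa s+\epsilon$. We have $0\le\rho\mathcal V\le sm_*$, and (EC.2) gives $0\le\mathcal R\le sm_*+s\,\tau(es)+\Xi$. Therefore

$$|\mathcal E|\le sm_*+s\,\tau(es)+\Xi\le(1+e)\kappa s^2+2\epsilon s+\Xi.$$

*Part (III).* We use the relative deviation inequality [6, Theorem 5.1] with Sauer's lemma. For a class of VC dimension at most $k\le n$, with probability at least $1-e^{-t}$, every set $A$ in the class satisfies

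$$\mathbb P_n(A)-\mathbb P(A)\le\sqrt{\mathbb P_n(A)\,\epsilon_n}.$$

This implies $\mathbb P_n(A)\le2\mathbb P(A)+\epsilon_n$. Apply it to $A=\{\omega_f(\cdot,r)>u\}$ and integrate over $u\in(0,1)$. We obtain $\tau_{\mathbb P_n,f}(r)\le2\kappa r+\epsilon_n$ for all $f$ and $r$, so (II) applies. □

*Proof of Corollary 2.* Write $D=\mathsf d(z,\mathcal D_f)$ and $g=|\partial f|(z)$. If $D\ge1$, set $a_f(\cdot,z)=g$ and use $M(\delta-D)_+\le M\delta^p$. If $D<1$, let $a_f(\delta,z)$ be the point of the interval $g+[-M,M]\,1\{D<\delta\}$ nearest to $G_f(\delta,z)/\delta$. It lies in $[0,B+M]$, because $G_f\ge0$ and $0\le g\le B$. The hypotheses of Theorem 4 now follow from (4). □

*Proof of Theorem 2.* Put $s=\rho m_*^{-1/p}$ and $w=s/(4q)$. Since $m_*\ge\rho^{p/(p+1)}$, we have $s\le m_*\le1$. Order the sample so that $x_{(1)}>\dots>x_{(n)}$, and call the first $i$ points *active*.

Consider two events.

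- At least $k/2$ labels occur among the inactive points. Labels are independent of the $x$'s and $n-i\ge4k$, so the expected number of missing labels is at most $ke^{-4}$. The event fails with probability at most $2e^{-4}$.
- With $l=\lfloor nw/4\rfloor$, we have $x_{(i+1)}-x_{(i+1+l)}<w$. The index is at most $n$, since $l\le n/16$. The spacing has mean $l/(n+1)\le w/4$, so the event fails with probability at most $1/4$.

Both events hold with probability at least $2/3$. Assume that they do.

Let $\theta_y$ be the largest inactive $x$ with label $y$, plus a small $\eta>0$. If there is no such point, let $\theta_y=x_{(i+1)}+\eta$. For small $\eta$, the slope is 1 at active points and 0 at inactive points, so $\mathcal V^q=m$. By the two events, the inactive points within distance $w$ of their thresholds have empirical mass at least

$$b=\frac\epsilon2\vee\frac w4\le m_*.$$

Move the active points, and mass $b$ of these inactive points, to the right by $\rho(m+b)^{-1/p}$. This is feasible and gains at least $\rho(m+b)^{1/q}-bw$. By concavity,

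$$\mathcal E\ge\frac{\rho b}q(m+b)^{-1/p}-bw\ge b\Big(\frac s{2q}-w\Big)=\frac{bs}{4q}.$$

Finally, $b\ge\epsilon/4+w/8\ge(\epsilon+s)/(32q)$. □

## Appendix EC.2: Proofs for Section 3.3

### EC.2.1. Auxiliary Results

We use three published facts.

**(F1)** [15, Theorems 10.8 and 24.5] If finite convex functions on $\mathbb R^d$ converge pointwise to a finite limit, they converge locally uniformly. If the limit is differentiable at $y$, their subgradients at points tending to $y$ converge to its gradient at $y$.

**(F2)** [2, Sections 3.7 and 3.9] Let $u\in BV_{\rm loc}$. Then $|Du|$ vanishes on $\mathcal H^{d-1}$-null sets. The approximate discontinuity set of $u$ is $\sigma$-finite for $\mathcal H^{d-1}$ and equals the jump set up to an $\mathcal H^{d-1}$-null set. On the jump set, $Du=(u^+-u^-)\otimes\nu\,\mathcal H^{d-1}$. The remaining part $\tilde Du$ vanishes on sets that are $\sigma$-finite for $\mathcal H^{d-1}$.

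**(F3)** [1; 2, Theorem 3.101] Let $u\in BV_{\rm loc}$ be bounded, with approximate limit $\tilde u$, and let $\Phi$ be locally Lipschitz. For $|\tilde Du|$-almost every $x$, the restriction of $\Phi$ to the affine space $\tilde u(x)+\operatorname{range}\frac{d\tilde Du}{d|\tilde Du|}(x)$ is differentiable at $\tilde u(x)$.

We also need a standard estimate, which we prove for completeness.

**Lemma EC.1.** *Let $F$ be convex and differentiable at $z$. Every subgradient of $F$ at a point of $\bar B(z,r)$ lies within $C_d\,r^{1-d}\,\Delta F(B(z,3r))$ of $\nabla F(z)$.*

*Proof.* Subtract the tangent plane at $z$. Then $0\le F(y)\le\nabla F(y)\cdot(y-z)$ almost everywhere. Integration by parts gives

$$\int_{B(z,3r)}F\le\frac12\int\big(9r^2-|y-z|^2\big)_+\,\Delta F(dy)\le\frac92r^2\,\Delta F(B(z,3r)).$$

By Jensen's inequality on balls of radius $r$, we get $F\le C_dr^{2-d}\Delta F(B(z,3r))$ on $\bar B(z,2r)$. A nonzero subgradient $\xi$ at $y\in\bar B(z,r)$ satisfies $r|\xi|\le F(y+r\xi/|\xi|)$, which finishes the proof. □

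### EC.2.2. The Penalized Problem

Let Assumption 3 hold. Put $c(h)=\|h\|^p/p$ if $p<\infty$. If $p=\infty$, let $c$ be $0$ on the unit ball of $\|\cdot\|$ and $+\infty$ outside it. In both cases the convex conjugate of $c$ is $\Phi$.

Choose $R$ so that $K=\bar B(0,R)$ contains $\{h:c(h)\le L_f\|h\|\}$. For any $L_f$-Lipschitz $\phi$, all maximizers of $\phi-c$ lie in $K$. Define

$$f_{z,s}(h)=\frac{f(z+sh)-f(z)}s,\qquad E_s(z)=\frac1s\Big(\max_h\{f_{z,s}(h)-c(h)\}-\Phi(\nabla f(z))\Big).$$

**Lemma EC.2.** *As $s\to0$, $\mathbb E_{\mathbb P}[E_s]\to\mathcal S(f)$.*

*Proof.* Constants $C$ depend only on $d$, $R$, $L_f$ and the norm.

*Step 1: structure of the Hessian.* Let $F=f_1+f_2$, and let $S$ be the set where $F$ is not differentiable. Since $\partial F=\partial f_1+\partial f_2$, both $f_1$ and $f_2$ are differentiable off $S$. Write $D^2f=A\mu$. The matrix $A$ is symmetric with operator norm at most 1, because $D^2f_1$ and $D^2f_2$ are positive semidefinite and their traces sum to $\mu$.

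As $s\to0$, $F_{x,s}$ converges to the support function of $\partial F(x)$. By (F1), $S$ is therefore the approximate discontinuity set of $\nabla F$. At a jump point of $\nabla F$, the set $\partial F(x)$ is a segment parallel to $\nu$, of some length $\theta>0$. By (F2), $\mu$-almost every point of $S$ is of this kind, and

$$\mu|_S=\theta\,\mathcal H^{d-1}|_S,\qquad\tilde D^2f=A\mu|_{S^c},\qquad J_f\subset S.$$

For $x\notin S$, let $\Gamma(x)=\partial\Phi(\nabla f(x))$. This is the set of maximizers of $h\mapsto\nabla f(x)\cdot h-c(h)$, so it lies in $K$. By (F3), for $\mu$-almost every such $x$, all elements of $\Gamma(x)$ induce the same linear functional on the range of $A(x)$. (This is trivial where $A(x)=0$.) Since $A$ is symmetric,

$$A(x)(v-v')=0\qquad\text{for all }v,v'\in\Gamma(x).\tag{EC.3}$$

In particular, $\mathcal S(f)$ does not depend on the selection $v$. It is finite because $|\gamma|\le C|j|\le C\theta$.

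*Step 2: transfer to the measure $\mu$.* For $z\notin S$ and $v\in K$, put

$$E_s^v(z)=\frac{f_{z,s}(v)-\nabla f(z)\cdot v}s,\qquad D_s(z)=s^{-d}\mu(B(z,3Rs)).$$

Apply Lemma EC.1 to $f_1$ and $f_2$. It shows that $y\mapsto f(z+y)-\nabla f(z)\cdot y$ is $CsD_s(z)$-Lipschitz on $sK$. Hence

$$|E_s^v-E_s^{v'}|\le C|v-v'|D_s.\tag{EC.4}$$

If $v\in\Gamma(z)$ and $h$ maximizes $f_{z,s}-c$, then

$$E_s^v(z)\le E_s(z)\le E_s^h(z).\tag{EC.5}$$

The first inequality comes from testing the maximum at $v$, and the second from $\Phi(\nabla f(z))\ge\nabla f(z)\cdot h-c(h)$. Since $E_s^0=0$, both $|E_s^v|$ and $|E_s|$ are at most $CD_s$.

For a function $E$ with $|E|\le CD_s$, define

$$T_sE(x)=\int_{B(0,3R)}\frac{E(x+sy)}{D_s(x+sy)}\,dy,\qquad\text{with }0/0=0.$$

Then $|T_sE|\le C$. By Fubini's theorem, $\int\varphi E\,dz=\int T_s(\varphi E)\,d\mu$ for $\varphi\in C_c$, and also for $\varphi=\pi$ when $3Rs\le1$. Moreover,

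$$|T_s(\varphi E)-\varphi\,T_sE|(x)\le C\sup_{|y|\le3Rs}|\varphi(x+y)-\varphi(x)|.$$

Dominated convergence, with majorant $C\pi^*$ when $\varphi=\pi$, gives

$$\int\varphi E\,dz=\int\varphi\,T_sE\,d\mu+o(1),\tag{EC.6}$$

uniformly over such $E$. It remains to find the limit of $\int\pi\,T_sE_s\,d\mu$.

*Step 3: fixed directions.* Let $v,v'\in K$, $w=v-v'$ and $v_u=v'+uw$. For smooth $f$,

$$E_s^v(z)-E_s^{v'}(z)=\int_0^1\!\!\int_0^1v_u^\top\nabla^2f(z+su'v_u)\,w\ du'\,du.$$

Apply this to mollifications of $f$, integrate against $0\le\varphi\in C_c$, remove the mollification, and let $s\to0$. With $v'=0$, we get $\int\varphi E_s^v\,dz\to\frac12\int\varphi\,v^\top Av\,d\mu$. Taking absolute values first, we get $\limsup\int\varphi|E_s^v-E_s^{v'}|\,dz\le R\int\varphi|Aw|\,d\mu$. By (EC.6),

$$\int\varphi\,T_sE_s^v\,d\mu\to\frac12\int\varphi\,v^\top Av\,d\mu,\qquad\limsup_{s\to0}\int\varphi\,T_s|E_s^v-E_s^{v'}|\,d\mu\le R\int\varphi\,|A(v-v')|\,d\mu.\tag{EC.7}$$

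The factors multiplying $\varphi$ are uniformly bounded. By density, (EC.7) holds for all $0\le\varphi\in L^1(\mu)$.

*Step 4: the diffuse part.* Fix $\eta>0$, and let $N$ bound the size of $\eta$-separated subsets of $K$. Fix a finite $(\eta/N)$-net of $K$. For $x\notin S$, round a maximal $\eta$-separated subset of $\Gamma(x)$ to this net. This produces a list $v_1,\dots,v_N$, with repetitions allowed, such that:

- each $v_i$ is within $\eta/N$ of $\Gamma(x)$;
- each point of $\Gamma(x)$ is within $2\eta$ of some $v_i$.

There are finitely many lists, and both conditions are Borel in $x$ because $\partial\Phi$ is upper semicontinuous. So $S^c$ splits into finitely many Borel sets $W$, on each of which a single list works.

Fix $x\in W$ and let $s\to0$. By (F1), uniformly over $z\in B(x,3Rs)\setminus S$, we have $\nabla f(z)\to\nabla f(x)$, and $f_{z,s}(h)\to\nabla f(x)\cdot h$ uniformly on $K$. By compactness of $K$, the two maximizers in (EC.5) approach $\Gamma(x)$. For small $s$, each is therefore within $3\eta$ of the list. Then (EC.4) and (EC.5) give

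$$|E_s-E_s^{v_1}|\le C\eta D_s+\sum_{i=1}^N|E_s^{v_i}-E_s^{v_1}|\qquad\text{on }B(x,3Rs)\setminus S.$$

Apply $T_s$ and integrate against $\pi1_W\mu$. The points $x$ for which $s$ is not yet small enough contribute $o(1)$, by dominated convergence. By (EC.3), $|A(v_i-v_1)|\le2\eta/N$. Hence (EC.7) yields

$$\limsup_{s\to0}\Big|\int_W\pi\,T_sE_s\,d\mu-\frac12\int_W\pi\,v_1^\top Av_1\,d\mu\Big|\le C\eta\int_W\pi\,d\mu.$$

By (EC.3) again, replacing $v_1$ by the selection $v(x)$ changes the integrand $v_1^\top Av_1$ by at most $2R\eta$. Sum over $W$ and let $\eta\to0$. This shows that $\int_{S^c}\pi\,T_sE_s\,d\mu$ tends to the first term of $\mathcal S(f)$.

*Step 5: the jump part.* Let $x$ be a jump point of $\nabla F$. Both $\partial f_1(x)$ and $\partial f_2(x)$ are segments parallel to $\nu$, possibly degenerate. So $f_{x,s}$ converges locally uniformly to

$$\phi(y)=\xi^-\cdot y+j\,(y\cdot\nu)_+,$$

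where $j\ne0$ exactly when $x\in J_f$. By (F1), $\nabla f(x+sy)\to\nabla\phi(y)$ for almost every $y$, along any sequence $s\to0$. Consequently,

$$sE_s(x+sy)\to\max_h\{\phi(y+h)-\phi(y)-c(h)\}-\Phi(\nabla\phi(y))=:\beta(y\cdot\nu),$$

and $\beta$ vanishes outside $[-R,R]$.

The positive measures $\Delta F_{x,s}$ converge vaguely to $\theta\,\mathcal H^{d-1}|_{\nu^\perp}$. For $|y|<3R$, the limit gives no mass to $\partial B(y,3R)$, so

$$sD_s(x+sy)=\Delta F_{x,s}(B(y,3R))\to\theta\,\alpha(y\cdot\nu).$$

Here $\alpha(\sigma)>0$ is the $\mathcal H^{d-1}$-measure of the section of $B(0,3R)$ at height $\sigma$. Bounded convergence and slicing give

$$T_sE_s(x)\to\int_{B(0,3R)}\frac{\beta(y\cdot\nu)}{\theta\,\alpha(y\cdot\nu)}\,dy=\frac1\theta\int_{\mathbb R}\beta(\sigma)\,d\sigma.$$

We now compute $\int\beta$. If $j=0$, then $\beta=0$. Otherwise put $\xi_u=\xi^-+uj\nu$, so that $\psi(u)=\Phi(\xi_u)$.

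If $j>0$, then $\phi(y)=\max(\xi_0\cdot y,\xi_1\cdot y)$. With $b=\psi(1)-\psi(0)$,

$$\beta(\sigma)=(b+j\sigma)_+\ \text{ for }\sigma<0,\qquad\beta(\sigma)=(-b-j\sigma)_+\ \text{ for }\sigma>0.$$

Hence $\int\beta=b^2/(2j)$.

If $j<0$, then $\phi(y)=\min_{u\in[0,1]}\xi_u\cdot y$. With $\sigma=y\cdot\nu$, the minimax theorem gives

$$\max_h\{\phi(y+h)-c(h)\}=\xi^-\cdot y+\min_{u\in[0,1]}\{\psi(u)+uj\sigma\}.$$

Since $\psi'$ is nondecreasing, the last minimum equals both $\psi(0)-\int_0^1(-\psi'-j\sigma)_+\,du$ and $\psi(1)+j\sigma-\int_0^1(\psi'+j\sigma)_+\,du$. Therefore

$$\beta(\sigma)=-\int_0^1\big(\operatorname{sgn}(\sigma)\,\psi'(u)-|j||\sigma|\big)_+\,du,\qquad\int\beta=\frac1{2j}\int_0^1\psi'(u)^2\,du.$$

In both cases $\int\beta=\gamma$, as defined in (3). Since $\mu|_S=\theta\,\mathcal H^{d-1}|_S$, dominated convergence gives $\int_S\pi\,T_sE_s\,d\mu\to\int_{J_f}\pi\gamma\,d\mathcal H^{d-1}$. Together with Step 4 and (EC.6), this proves the lemma. □

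**Lemma EC.3.** *Let $\rho_n\to0$ and $n\rho_n\to\infty$. For any $0<u_1<u_2$,*

$$\sup_{u\in[u_1,u_2]}\big|\mathbb E_{\mathbb P_n}[E_{u\rho_n}]-\mathcal S(f)\big|\to0\qquad\text{in probability}.$$

*Proof.* Since $f$ is Lipschitz, $|E_s|\le C/s$. For $3Rs\le1$ we also have

$$\mathbb E_{\mathbb P}|E_s|\le C\,\mathbb E_{\mathbb P}[D_s]\le C\int\pi^*\,d\mu.$$

So $\mathbb E_{\mathbb P_n}[E_s]$ has variance $O(1/(ns))$, and Lemma EC.2 gives convergence for each fixed $u$.

For uniformity, let $s<s'\le\bar s:=u_2\rho_n$ and $z\notin S$. Put

$$\zeta(y)=f(z+y)-f(z)-\nabla f(z)\cdot y,\qquad\ell(h)=c(h)-\nabla f(z)\cdot h+\Phi(\nabla f(z)).$$

Then $s^2E_s(z)=\max_{h\in K}\{\zeta(sh)-s\ell(h)\}$. The function $\zeta$ is $C\bar sD_{\bar s}(z)$-Lipschitz on $\bar sK$. The function $\ell$ is convex, nonnegative, and zero at some $v\in K$.

Testing the maximum for $s$ at a maximizer for $s'$ bounds $s'^2E_{s'}-s^2E_s$ from above. For the reverse bound, let $h$ be a maximizer for $s$, and test the maximum for $s'$ at $h'=(sh+(s'-s)v)/s'$. This point satisfies $s'\ell(h')\le s\ell(h)$ and $|s'h'-sh|\le R(s'-s)$. Together,

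$$|s'^2E_{s'}(z)-s^2E_s(z)|\le C(s'-s)\,\bar s\,D_{\bar s}(z).$$

Thus $u\mapsto u^2\,\mathbb E_{\mathbb P_n}[E_{u\rho_n}]$ is Lipschitz with constant $Cu_2\,\mathbb E_{\mathbb P_n}[D_{\bar s}]$, which is bounded in probability. Convergence on finite grids now gives uniform convergence. □

### EC.2.3. Proof of Theorem 3

Let $\mathbb Q$ be $\mathbb P$ or $\mathbb P_n$, and write $\mathcal V_{\mathbb Q}=\mathcal V_{\mathbb Q,q}(f)$. Almost surely, $f$ is differentiable $\mathbb Q$-almost everywhere. If $p=\infty$, then (1) gives $\mathcal E=\rho^2\,\mathbb E_{\mathbb Q}[E_\rho]$, and Lemmas EC.2 and EC.3 finish the proof.

Let $p<\infty$. By the law of large numbers, $\mathcal V_{\mathbb P_n}\to\mathcal V>0$. Put $s_0=\rho\,\mathcal V_{\mathbb Q}^{1-q}$. Substituting $\lambda=1/(p(us_0)^{p-1})$ and $\tilde z=z+us_0h$ in (D) gives

$$\mathcal R=\inf_{u>0}\Psi(u),\qquad\Psi(u)=\rho\,\mathcal V_{\mathbb Q}\,\chi(u)+s_0^2u^2\,\mathbb E_{\mathbb Q}[E_{us_0}],\qquad\chi(u)=\frac{u^{1-p}}p+\frac uq.$$

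The function $\chi$ attains its minimum value 1 only at $u=1$. By the two lemmas, $\mathbb E_{\mathbb Q}[E_{us_0}]\to\mathcal S(f)$ uniformly for $u\in[\frac12,2]$. For $\mathbb Q=\mathbb P_n$ this holds in probability.

Fix $\eta\in(0,\frac12)$. Since $s_0^2=O(\rho^2)$, we have $\Psi(1\pm\eta)>\Psi(1)$ for small $\rho$, with probability tending to one in the empirical case. The dual objective is convex in $\lambda$, and $\lambda$ is monotone in $u$. The infimum may therefore be restricted to $|u-1|\le\eta$. Hence

$$\inf_{|u-1|\le\eta}u^2\,\mathbb E_{\mathbb Q}[E_{us_0}]\ \le\ \frac{\mathcal E}{s_0^2}\ \le\ \mathbb E_{\mathbb Q}[E_{s_0}].$$

Let $\rho\to0$ and then $\eta\to0$. Since $s_0^2/\rho^2\to\mathcal V^{2-2q}$, the theorem follows. □

## Appendix EC.3: Proofs for Section 4

*Proof of Proposition 1.* We use three properties of o-minimal structures [8, Chapters 3–5]. A definable family of sets has finite VC dimension. Its members have a uniformly bounded number of connected components. The boundary of a definable subset of $\mathbb R^d$ has dimension less than $d$, so it is Lebesgue null.

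The function $L_f\omega_f(z,r)=\sup_{0<\delta\le r}\big|G_f(\delta,z)/\delta-|\partial f|(z)\big|$ is definable in $(\theta,z,r)$. This gives Assumption 2.

For Assumption 1, fix a label and write $g=|\partial f|$ and $B_\delta=\{y\in\mathcal X:\|y-x\|\le\delta\}$. We claim that

$$\delta\inf_{B_\delta}g\le G_f(\delta,x)\le\delta\sup_{B_\delta}g.$$

The upper bound follows by integrating along segments from $x$. For the lower bound, let $0\le c<\inf_{B_\delta}g$, and maximize $f(y)-c\|y-x\|$ over the compact set $B_\delta$. A maximizer with $\|y-x\|<\delta$ would have $g(y)\le c$. So a maximizer has $\|y-x\|=\delta$, and then $f(y)-f(x)\ge c\delta$.

Let $\Sigma_u$ be the boundary in $\mathbb R^d$ of $\{y\in\mathcal X:g(y)>u\}$. If $\inf_{B_r}g<u<\sup_{B_r}g$, then the connected set $B_r$ meets $\Sigma_u$. By the claim,

$$L_f\,\omega_f(x,r)\le\sup_{B_r}g-\inf_{B_r}g\le\int_0^{L_f}1\{\mathsf d(x,\Sigma_u)\le r\}\,du.$$

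Since $\omega_f\le1$, we may assume $r\le1$. It now suffices to show that $\{\mathsf d(\cdot,\Sigma_u)\le r\}$ has volume $O(r)$ inside a fixed bounded region, uniformly in $\theta$ and $u$.

Take a grid of closed cubes of side $r$, shifted so that no vertex lies in the null set $\Sigma_u$. In each cube meeting $\Sigma_u$, choose a face of least dimension that meets $\Sigma_u$. Its dimension is at least one, and its relative boundary misses $\Sigma_u$. So its relative interior contains a whole component of the intersection of $\Sigma_u$ with the flat that the face spans.

Only $O(r^{1-d})$ grid flats of dimension at least one meet a bounded region. Each carries a bounded number of components, and each face belongs to at most $2^d$ cubes. So $\Sigma_u$ meets $O(r^{1-d})$ cubes of any fixed bounded region, which gives the volume bound. Multiply by the bound on the density and sum over the labels. □

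*Proof of Proposition 2.* Write $f(z)=\sup_{i\ge1}(\xi_i\cdot z+b_i)$ with $|\xi_i|\le L_f$. Then

$$f(z)+G_f(\delta,z)=\sup_i\,(\xi_i\cdot z+b_i+\delta|\xi_i|).$$

This is convex in $\delta$, so $G_f(\delta,z)/\delta$ decreases to $|\partial f|(z)$ as $\delta\downarrow0$. The least defect is therefore given by $L_f\omega_f(z,r)=G_f(r,z)/r-|\partial f|(z)$.

For $\beta>0$ and $N\ge1$, let

$$U(\delta,z)=\frac1\beta\log\sum_{i\le N}\exp\big(\beta(\xi_i\cdot z+b_i+\delta|\xi_i|)\big).$$

Let $\xi$ equal $\xi_i$ with probability proportional to the $i$-th summand. Then

$$\partial_\delta^2U=\beta\operatorname{Var}|\xi|\le\beta\operatorname{tr}\operatorname{Cov}(\xi)=\Delta_zU,\qquad|\nabla_zU|\le L_f.$$

Integrating by parts gives $\mathbb E_{\mathbb P}[\partial_\delta^2U]\le-\int\nabla\pi\cdot\nabla_zU\le2\kappa L_f$. Hence

$$\delta\mapsto\mathbb E_{\mathbb P}[U(\delta,z)-U(0,z)]-\kappa L_f\delta^2$$

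is concave. Let $\beta\to\infty$ and then $N\to\infty$, using $|U(\delta,z)-U(0,z)|\le L_f\delta$. It follows that $\mathbb E_{\mathbb P}[G_f(\delta,z)]-\kappa L_f\delta^2$ is concave. It vanishes at zero and has right derivative $\mathbb E_{\mathbb P}|\partial f|$ there. So $\mathbb E_{\mathbb P}[G_f(r,z)]\le r\,\mathbb E_{\mathbb P}|\partial f|+\kappa L_fr^2$, which is Assumption 1.

For a maximum of $N$ affine functions, put $c_i=|\xi_i|$ and $u'=uL_f$. Then $\omega_f(z,r)>u$ exactly when there is an $i$ such that every index $l$ active at $z$ satisfies

$$(\xi_i-\xi_l)\cdot z+b_i-b_l+r(c_i-c_l)>ru'.$$

This is a Boolean combination of at most $2N^2$ polynomial inequalities of degree at most two, with $N(d+2)+2$ parameters. By [11, Theorem 2.2], a class defined by $S$ such inequalities with $w$ parameters has VC dimension at most $2w\log_2(16eS)$. This gives the stated $k$. □
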